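# Minimax density deconvolution with associated stationary data and finite-variance noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density of Sobolev smoothness $\alpha>1/2$, in mean integrated squared error, from $n$ terms of an associated strictly stationary sequence observed with i.i.d. additive noise. The noise law is known and has finite variance. Nothing is assumed about the zeros or the decay of its characteristic function. If the covariances at lags $1,\dots,n-1$ sum to at most $nv$, where $1/n\le v\le1$, we prove that the minimax risk has the exact order $R_n+v^{2\alpha/(2\alpha+3)}$. Here $R_n$ is the minimax risk for independent data with the same noise. For each fixed compactly supported noise density, it follows that the rate $(\ln n/\ln\ln n)^{-2\alpha}$ of Thuy and Phuong is attainable exactly when $v=O((\ln n/\ln\ln n)^{-2\alpha-3})$. Under summable covariances, that rate improves to $o((\ln n/\ln\ln n)^{-2\alpha})$.

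**Keywords:** associated process; density deconvolution; minimax risk; nonstandard noise density

**MSC 2020:** 62G07, 62G20, 62C20

## 1. Introduction

Suppose that $Y_1,\dots,Y_n$ are observed in the model
$$Y_j=X_j+\varepsilon_j,\quad j\in\mathbb N,\tag{1.1}$$
under the following assumptions.

- **(A1)** The $X_j$ have a common unknown density $f_X$ in the class $\mathcal F$ of densities $f$ with $\|f\|_\alpha^2:=\int|\varphi_f(t)|^2(1+t^2)^\alpha dt\le L$. Here $\alpha>1/2$, $L>0$ and $\varphi_f(t):=\int f(x)e^{itx}dx$.
- **(A2)** The $\varepsilon_j$ are i.i.d. with a known law, characteristic function $\varphi_\varepsilon$, and $\sigma^2:=\mathbb E\varepsilon_1^2<\infty$.
- **(A3)** The two sequences are independent of each other.

The goal is to estimate $f_X$ with a small mean integrated squared error (MISE). We write $R_n$ for the minimax MISE over $\mathcal F$ when the $X_j$ are i.i.d.

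For independent data and nonvanishing $\varphi_\varepsilon$, the optimal rates go back to Carroll and Hall [4] and Fan [8]. Zeros of $\varphi_\varepsilon$, which are typical of compactly supported noise, can change these rates and call for other estimators. See Hall and Meister [10], Delaigle and Meister [6], Belomestny and Goldenshluger [1], and Goldenshluger and Kim [9].

For dependent data and nonvanishing $\varphi_\varepsilon$, Masry [17] treated associated sequences, Comte et al. [5] absolutely regular and $\tau$-dependent sequences, and Kulik [13] linear processes.

The closest work is that of Thuy and Phuong [19], who allow both dependence and zeros. Their main theorem (Theorem 3.7) concerns an associated strictly stationary sequence with summable covariances and a compactly supported noise density. It bounds the MISE of a ridge estimator by a multiple of $x_n^{-2\alpha}$, where
$$x_n:=\ln n/\ln\ln n .$$
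For ordinary smooth noise of order $\beta<1$ they obtain the rate $n^{-2\alpha/(2\alpha+3)}$, which is slower than the i.i.d. rate. They prove no lower bounds.

We determine the cost of association for every noise law satisfying (A2). If the covariances at lags $1,\dots,n-1$ sum to at most $nv$, with $1/n\le v\le 1$, then the minimax MISE has the order
$$R_n+v^{2\alpha/(2\alpha+3)}.$$
The cost is therefore additive and does not depend on the noise. In the setting of [19, Theorem 3.7], this replaces the upper bound $x_n^{-2\alpha}$ by the exact order $R_n+n^{-2\alpha/(2\alpha+3)}$. We show that this order is $o(x_n^{-2\alpha})$ for each fixed compactly supported noise density.

Covariance inequalities alone do not give such a result. They control linear statistics, whereas a minimax estimator for a general noise law is not available in linear form. We instead modify the sample so that an arbitrary estimator designed for i.i.d. data can be applied to it.

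Two related comparisons with i.i.d. data are known. Polyanskiy and Wu [18] compared deterministic and i.i.d. latent variables for real-valued affine functionals, by convex duality. Han and Niles-Weed [11] compared the laws of the two kinds of samples, with bounds that depend on a capacity of the family of conditional distributions. Our comparison concerns the whole density, and its constants depend on the noise only through $\sigma$.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 contains the proofs.

## 2. The estimator

We denote the $L^2(\mathbb R)$ norm by $\|\cdot\|$ and put $[z]:=z/\max\{1,|z|\}$ for $z\in\mathbb C$. For $x\in\mathbb R^m$, let
$$\varphi_x(t):=\frac1m\sum_{j=1}^m e^{itx_j},\qquad S_T(x):=\int_{|t|\le T}|\varphi_x(t)|^2(1+t^2)^\alpha dt .$$
Throughout, $n$ is sufficiently large. This threshold and the constants in $\lesssim$ and $\asymp$ depend only on $\alpha,L,\sigma$. The exception is the material from Corollary 3.4 to the end of Section 3, and its proofs, where they may also depend on the noise law and the other fixed parameters. Estimators may be randomized, since averaging over the randomization does not increase the MISE.

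Given $g_1,\dots,g_K\in L^2$, their *median* is a $g_l$ for which the smallest ball centred at $g_l$ that contains more than half of the list has minimal radius (see Hsu and Sabato [12]). If more than half of the list lies within distance $d$ of some $g$, then the median lies within $3d$ of $g$.

Take a smooth even function $\chi$ that is positive on $(-1,1)$ and zero elsewhere. Define $k$ by
$$\varphi_k(t)=\frac{(\chi*\chi)(t)}{(\chi*\chi)(0)\,(1+t^2)} .$$
Then $k$ is an even Schwartz probability density, and $\varphi_k$ is positive on $(-2,2)$ and zero elsewhere. Since $k$ is the convolution of a density with $e^{-|x|}/2$, we have $0<k(u+a)\le e^{|a|}k(u)$. Poisson summation gives
$$\sum_{\nu\in\mathbb Z}k(\nu+a)e^{is(\nu+a)}=\sum_{l\in\mathbb Z}\varphi_k(s-2\pi l)e^{2\pi ila},\qquad \sum_{\nu\in\mathbb Z}k(\nu-a)k(y-\nu)=(k*k)(y-a).\tag{2.1}$$
In particular, $\sum_\nu k(\nu+a)=1$. We write $k_h:=k(\cdot/h)/h$, and $Z$ denotes a variable with density $k$.

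Because $\alpha>1/2$, we can fix $b,b'$ with
$$\max\Big\{\frac12,\frac{2\alpha}{2\alpha+3}\Big\}<b<b'<\frac{2\alpha+1}{2\alpha+3}.$$
Put $\delta:=b-\frac12$, $K:=\lceil2/\delta\rceil$, $m:=\lfloor n/K\rfloor$, $B_0:=m^b$ and $A:=m^{b'}$. The tuning parameter is a cutoff $T\in[1,n^{1/(2\alpha+3)}]$, and $h:=1/(2T)$. These choices give
$$\frac{T^2\ln m}{m}+\frac1{B_0}\lesssim T^{-2\alpha},\qquad AT^2\ln m\lesssim m.\tag{2.2}$$

The construction has two ingredients. The first is an estimator for independent data. Let $r_n:=R_n+1/n$.

**Lemma 2.1.** *There is an estimator $\Gamma$, based on $\lceil m/4\rceil$ observations, with the following property. If the observations are i.i.d. copies of $X+\varepsilon_1$, where $X$ is independent of $\varepsilon_1$ and has a density $g$ with $\|g\|_\alpha\le n$, then*
$$\mathbb E\|\Gamma-g\|^2\lesssim r_n(1+\|g\|_\alpha^2).$$

The second ingredient turns a fixed count into a nearly mixed Poisson count. For $s>0$, let $p_s$ be the normal density with mean $s\sqrt{6\ln m}$ and variance $s^2$. Let $\Pi_s$ be the law of a Poisson variable whose mean is drawn from $p_s$ conditioned on $(0,\infty)$.

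**Lemma 2.2.** *Let $N\in\{0,\dots,m\}$, $s^2\ge\max\{16N,24\ln m\}$ and $q\sim\Pi_s$. There is a positive random variable $\Lambda$ such that $\mathbb E(\Lambda-N)^2\lesssim s^2\ln m$ and*
$$\mathbb P(N+q=j)\le(1+2Nm^{-3})\,\mathbb E\big(e^{-\Lambda}\Lambda^j/j!\big)\quad\text{for all }j\ge0 .$$

The law $\Pi_s$ does not depend on $N$. We can therefore add artificial points to the unobserved cells of a grid and obtain a nearly mixed Poisson sample. Given its random intensity and its size, a mixed Poisson sample is i.i.d. Step 1 below does this on a bounded interval, and Steps 2 and 3 remove the restriction to a bounded interval. These three steps act on a vector $y\in\mathbb R^m$.

**Step 1.** Add to the $y_j$ independent variables with density $k_h*k_h$. Use independent fair coins to split the resulting points into a pilot group and a main group.

Let $J:=\{\nu\in\mathbb Z:|\nu h|\le2A\}$ and $d^2:=2(\mathbb EZ^2+\sigma^2)$. For $\nu\in J$, let $D_\nu$ be the number of pilot points within distance $d$ of $\nu h$, and put
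$$s_\nu^2:=128D_\nu+1024\ln m .$$
Draw independent $q_\nu\sim\Pi_{s_\nu}$. For each $\nu\in J$, generate $q_\nu$ points $\nu h+hZ+\varepsilon$, using fresh independent copies of $Z$ and of the noise.

Pool these points with the main group, and let $\bar N$ be the size of the pool. If $\bar N\ge m/4$, apply $\Gamma$ to $\lceil m/4\rceil$ points drawn from the pool without replacement, and set $\hat g:=(2\bar N/m)\Gamma$. Otherwise set $\hat g:=0$. The output is
$$\Psi(t;y):=\big[\varphi_{\hat g}(t)/\varphi_k(ht)^2\big],\quad|t|\le2T .$$

**Step 2.** For $B\in[B_0,2B_0]$, draw independent integers $\kappa_j$ with $\mathbb P(\kappa_j=\kappa)=k(\kappa+y_j/B)$, and put $y^B_j:=y_j+B\kappa_j$. With $t_l:=2\pi l/B$, define
$$\theta_l(B):=\frac{B}{\|\varphi_k\|^2}\int\Psi(t;y^B)\,\varphi_k(Bt-2\pi l)\,dt\quad\text{for }|t_l|\le T .$$
The same auxiliary uniform variables are used for all $B$, so that these quantities are jointly measurable.

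**Step 3.** Let $\mathcal I(t):=\{l\in\mathbb Z:2\pi l/t\in[B_0,2B_0]\}$ and $H(t):=\sum_{l\in\mathcal I(t)}1/|l|$. We have $H(t)\le2$ for all $t\ne0$, and $H(t)\ge1/4$ for $|t|\ge2\pi/B_0$. Put
$$\hat\varphi(t;y):=\Big[\frac1{H(t)}\sum_{l\in\mathcal I(t)}\frac{\theta_l(2\pi l/t)}{|l|}\Big]\quad\text{for }2\pi/B_0\le|t|\le T,$$
and $\hat\varphi(t;y):=0$ otherwise.

**Step 4.** Permute $Y_1,\dots,Y_n$ uniformly at random and form $K$ disjoint blocks of size $m$. For each block $y$, take the inverse Fourier transform of $\hat\varphi(\cdot;y)$. The estimator $\hat f_{n,T}$ is the median of these $K$ functions.

**Remark 2.3.** The estimator depends on $\alpha$ and $L$, and it calls a nearly minimax i.i.d. estimator as a subroutine. Its purpose is to determine the minimax risk. We make no claim about adaptivity or numerical efficiency.

## 3. Convergence results

The first bound holds under any dependence between the $X_j$.

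**Proposition 3.1.** *Assume (A1)–(A3), and let $1\le T\le n^{1/(2\alpha+3)}$. Then*
$$\mathbb E\|\hat f_{n,T}-f_X\|^2\lesssim(R_n+T^{-2\alpha})(1+T^{2\alpha}\Delta),$$
*where*
$$\Delta:=\int_{|t|\le5T}\mathbb E\Big|\frac1n\sum_{j=1}^ne^{itX_j}-\varphi_{f_X}(t)\Big|^2dt .$$

Apart from the constant, the noise enters only through $R_n$, and the dependence only through $\Delta$. We now specialize to association.

**Definition 3.2** (Esary et al. [7]). A sequence is *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many of its terms have nonnegative covariance.

For associated $X_1,X_j$, we define the covariance by Hoeffding's formula
$$\operatorname{Cov}(X_1,X_j)=\iint\big(\mathbb P(X_1>x,X_j>y)-\mathbb P(X_1>x)\mathbb P(X_j>y)\big)\,dx\,dy\in[0,\infty].$$
This is the usual covariance when the variances are finite, and it requires no moment condition. Consider the following assumption.

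- **(A4)** The sequence $\{X_j\}$ is strictly stationary and associated, and $\sum_{j=2}^n\operatorname{Cov}(X_1,X_j)\le nv$.

Let $R_n(v)$ be the minimax MISE over all sequences satisfying (A1) and (A4). Our main result is the following.

**Theorem 3.3.** *Assume (A2) and (A3). Uniformly in $v\in[1/n,1]$,*
$$R_n(v)\asymp R_n+v^{2\alpha/(2\alpha+3)}.$$
*The upper bound is attained by $\hat f_{n,T}$ with $T=v^{-1/(2\alpha+3)}$. The lower bound holds for every $v\in(0,1]$, even over the sequences with $\sum_{j=2}^\infty\operatorname{Cov}(X_1,X_j)\le nv$.*

We next apply the theorem in the setting of [19], whose noise assumption is the following.

- **(A5)** The noise has a density $f_\varepsilon$ that vanishes outside $[-M,M]$.

**Corollary 3.4.** *Assume (A2) and (A3), and fix $V>0$. Let $R_n^V$ be the minimax MISE over the associated strictly stationary sequences that satisfy (A1) and $\sum_{j\ge2}\operatorname{Cov}(X_1,X_j)\le V$. Then*
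$$R_n^V\asymp R_n+n^{-2\alpha/(2\alpha+3)}.$$
*In particular:*

(a) *If (A5) holds and $f_\varepsilon$ has bounded variation, then $R_n^V\asymp R_n$.*

(b) *If $|\varphi_\varepsilon(t)|\gtrsim(1+|t|)^{-\beta}$ with $0<\beta\le1$, then $R_n^V\asymp n^{-2\alpha/(2\alpha+3)}$.*

The next theorem describes how large $R_n$ can be under (A5).

**Theorem 3.5.** (a) *Under (A5), there is a nonincreasing function $\rho:[1,\infty)\to(0,\infty)$ such that*
$$\int_1^\infty x\rho(x)^2dx<\infty\quad\text{and}\quad R_n\le\rho(x_n)^{2\alpha}.$$
*Consequently,*
$$R_n=o(x_n^{-2\alpha}),\qquad\liminf_{n\to\infty}R_n\Big(\frac{\ln n}{(\ln\ln n)^{1/2}}\Big)^{2\alpha}=0 .$$

(b) *For every $\gamma<1/2$ there is a noise density, vanishing outside $[-1,1]$, such that $R_n\gtrsim\big(\ln n/(\ln\ln n)^\gamma\big)^{-2\alpha}$ for all large $n$.*

Theorems 3.3 and 3.5(a) immediately give the following.

**Corollary 3.6.** *Assume (A2), (A3) and (A5), and let $v_n\in[1/n,1]$. Then $R_n(v_n)=O(x_n^{-2\alpha})$ if and only if $v_n=O(x_n^{-2\alpha-3})$. The same equivalence holds with $o$ in place of $O$.*

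Some comments are in order.

▷ By Corollary 3.6, the summability assumption in [19, Theorem 3.7] can be weakened to $\operatorname{Cov}(X_1,X_j)\lesssim(\ln j)^{-2\alpha-3}$. Even then, the rate $o(x_n^{-2\alpha})$ is attainable.

▷ The rate $x_n^{-2\alpha}$ corresponds to $\rho(x)=1/x$, for which the integral in Theorem 3.5(a) diverges. By part (b), the exponent $1/2$ in the statement about the lower limit cannot be decreased.

▷ Corollary 3.4(a) covers uniform and triangular noise, and all other compactly supported densities of bounded variation, whatever the zeros of $\varphi_\varepsilon$. For such noise, association with summable covariances costs only a constant factor.

▷ Corollary 3.4(b) shows that the slower rate in [19, Theorem 3.8(a)] is unavoidable.

## 4. Proofs

**Proof of Lemma 2.1.** We combine a dilution of the sample with Lepski's selection rule [14].

Choose an estimator $f^\circ$, based on $n$ i.i.d. observations, whose MISE is at most $r_n$ on $\mathcal F$. Fix a density $f_*$ with $\|f_*\|_\alpha\le\sqrt L/2$, and put $\eta_0:=\min\{\sqrt L/2,1/(16K)\}$. The *levels* are $\lambda=1,2,4,\dots,\lambda_{\max}$, where $n\le\lambda_{\max}<2n$.

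Suppose for now that the supply of observations is unlimited. At level $\lambda$, let $\eta:=\eta_0/\lambda$ and form $\lambda$ independent samples of size $n$. Each entry is a new genuine observation with probability $\eta$, and is otherwise simulated from $f_*$ and the noise law. Compute $(f^\circ-(1-\eta)f_*)/\eta$ on each sample, and let $g_\lambda$ be the median of the results.

If $\|g\|_\alpha\le\lambda$, then $(1-\eta)f_*+\eta g\in\mathcal F$. By Markov's inequality, each of the $\lambda$ estimators then has error at most $3\sqrt{r_n}/\eta$ with probability at least $8/9$. Hence, with $d_\lambda:=9\lambda\sqrt{r_n}/\eta_0$,
$$\mathbb P(\|g_\lambda-g\|>d_\lambda)\le2^\lambda9^{-\lambda/2}=(2/3)^\lambda .$$

Let $\hat\lambda$ be the least level $\lambda$ such that $\|g_\lambda-g_{\lambda'}\|\le2d_{\lambda'}$ for all levels $\lambda'\ge\lambda$. Let $\Gamma$ be the projection of $g_{\hat\lambda}$ onto the ball $\{\|u\|\le n\}$, which contains $g$. If $\|g_{\lambda'}-g\|\le d_{\lambda'}$ for all $\lambda'\ge\lambda$, then $\hat\lambda\le\lambda$ and $\|\Gamma-g\|\le3d_\lambda$.

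Let $\lambda_0$ be the least level that is at least $\|g\|_\alpha$. Splitting according to the largest level $\lambda\ge\lambda_0$ at which the accuracy $d_\lambda$ fails, we get
$$\mathbb E\|\Gamma-g\|^2\le9d_{\lambda_0}^2+\sum_\lambda9d_{2\lambda}^2(2/3)^\lambda+4n^2(2/3)^n\lesssim r_n(1+\|g\|_\alpha^2).$$

All levels may reuse the same observations. Each level needs a binomial number of them, with mean $\eta_0n\le m/8$. So the probability that some level needs more than $\lceil m/4\rceil$ observations is exponentially small in $n$. On that event we output $0$, which does not affect the bound. □

**Proof of Lemma 2.2.** Let $\mu:=s\sqrt{6\ln m}$, $u_0:=p_s$ and $u_{l+1}:=u_l-u_l'$. With $y:=1+(\lambda-\mu)/s^2$, we have $u_l(\lambda)=p_s(\lambda)P_l(y)$, where $P_0=1$ and $P_{l+1}=yP_l-s^{-2}P_l'$. Induction gives $P_l'=lP_{l-1}$, so
$$P_{l+1}=yP_l-ls^{-2}P_{l-1}.$$

For $\lambda\ge0$ we have $y\ge1/2$, because $\mu\le s^2/2$. Since $N/s^2\le1/16$, a second induction gives
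$$y/2\le P_l(y)/P_{l-1}(y)\le y\quad\text{for }1\le l\le N .$$
Thus $u_l>0$ on $[0,\infty)$ for $l\le N$. At $\lambda=0$ we have $y\le1$, so $u_l(0)\le p_s(0)\le m^{-3}$.

Put $a_l(j):=\int_0^\infty e^{-\lambda}\lambda^ju_l(\lambda)\,d\lambda/j!$ for $j\ge0$, and $a_l(j):=0$ for $j<0$. Integration by parts gives
$$a_{l+1}(j)=a_l(j-1)+u_l(0)\mathbf 1_{\{j=0\}}.$$
Therefore $a_N(j)=a_0(j-N)$ for $j\ge N$, and $0\le a_N(j)\le m^{-3}$ for $j<N$. Moreover, $a_0(j)=c\,\mathbb P(q=j)$, where $c:=\int_0^\infty p_s\ge1/2$.

It follows that $c':=\int_0^\infty u_N=\sum_ja_N(j)$ lies in $[c,c+Nm^{-3}]$. Let $\Lambda$ have density $u_N/c'$ on $(0,\infty)$. Then $\mathbb P(N+q=j)\le(c'/c)\,a_N(j)/c'$, which is the required domination. Finally, by Jensen's inequality,
$$\mathbb E(\Lambda-N)^2\le\sum_j(j-N)^2\frac{a_N(j)}{c'}\le\mathbb Eq^2+2\lesssim s^2\ln m.\qquad\square$$

To prove Proposition 3.1, we need two lemmas about deterministic $x$. In both, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$ and $\bar r:=r_n+T^{-2\alpha}$.

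**Lemma 4.1.** *For $x\in[-A,A]^m$,*
$$\mathbb E\int_{|t|\le2T}|\Psi(t;x+\varepsilon)-\varphi_x(t)|^2dt\lesssim\bar r\,(1+S_{4T}(x)).$$

*Proof.* By (2.1), the smoothed points in Step 1 can be represented as $hI_j+\eta_j$ with $\eta_j:=hZ_j+\varepsilon_j$. Here all the $I_j,Z_j,\varepsilon_j$ are independent, and $\mathbb P(I_j=\nu)=k(\nu-x_j/h)$. Let $N_\nu$ be the number of main points with $I_j=\nu$, and put
$$g_N:=\frac2m\sum_\nu N_\nu k_h(\cdot-\nu h),\qquad g:=\mathbb Eg_N .$$
By (2.1), $\varphi_g(t)=\varphi_x(t)\varphi_k(ht)^2$.

If $\varphi_u$ vanishes outside $[-4T,4T]$, then $\|u\|_\alpha^2\lesssim T^{2\alpha}\|u\|^2$. Since $g_N$ is an average of $m$ independent terms, we obtain
$$\mathbb E\|g_N-g\|^2\lesssim T/m,\qquad\mathbb E\|g_N\|_\alpha^2\lesssim1+S_{4T}(x).\tag{4.1}$$
The loss in the lemma is at most $16T$. It is also $\lesssim\|\hat g-g\|^2$, because $\varphi_k$ is bounded below on $[-1,1]$.

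Let $\mathcal G$ be the $\sigma$-field generated by the $I_j$, the coins and the pilot $\eta_j$. Let $G\in\mathcal G$ be the event on which

- all $I_j$ belong to $J$,
- $\sum_\nu N_\nu\ge m/4$, and
- $16N_\nu\le s_\nu^2$ for all $\nu\in J$.

The first two conditions fail with probability $\lesssim1/m$, by the rapid decay of $k$ and Hoeffding's inequality.

For the third, condition on the $I_j$ and put $N'_\nu:=\#\{j:I_j=\nu\}\ge N_\nu$. Since $\mathbb P(|\eta_j|\le d)\ge1/2$, the count $D_\nu$ dominates a binomial variable with parameters $N_\nu'$ and $1/4$. Hence $\mathbb P(D_\nu<N'_\nu/8)\le e^{-N'_\nu/32}$. A union bound over the at most $m$ cells with $N'_\nu\ge64\ln m$ shows that the third condition fails with probability at most $1/m$.

Thus $G^c$ contributes $\lesssim T/m$ to the risk. Also, by (2.2), we always have
$$|J|\lesssim AT,\qquad\sum_{\nu\in J}s_\nu^2\lesssim mT+AT\ln m\lesssim mT.\tag{4.2}$$

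Now condition on $\mathcal G$ and suppose that $G$ holds. The pool consists of $N_\nu+q_\nu$ points of the form $\nu h+\eta$ for each $\nu\in J$, where the $\eta$'s are i.i.d. and independent of these counts.

Take independent $\Lambda_\nu$ from Lemma 2.2. Let $\mathbb E^*$ refer to the model in which, given $\Lambda=(\Lambda_\nu)$, the counts are independent Poisson variables with means $\Lambda_\nu$. We have $\prod_\nu(1+2N_\nu m^{-3})\le2$, and $\bar N\ge m/4$ in the actual model. Therefore
$$\mathbb E(\|\hat g-g_N\|^2\mid\mathcal G)\le2\,\mathbb E^*\big(\|\hat g-g_N\|^2\mathbf 1_{\{\bar N\ge m/4\}}\big).\tag{4.3}$$

Put
$$\bar\Lambda:=\sum_\nu\Lambda_\nu,\qquad f_\Lambda:=\frac1{\bar\Lambda}\sum_\nu\Lambda_\nu k_h(\cdot-\nu h),\qquad u:=\frac{2\bar\Lambda}mf_\Lambda .$$
Under $\mathbb E^*$, given $\Lambda$, the size $\bar N$ is Poisson with mean $\bar\Lambda$. Given also $\bar N$, the pooled points in random order are i.i.d. noisy observations from $f_\Lambda$. Moreover, $\|f_\Lambda\|^2\lesssim T$ and $\|f_\Lambda\|_\alpha^2\lesssim T^{2\alpha+1}\lesssim m$, so Lemma 2.1 applies.

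On $\{\bar N\ge m/4\}$, write
$$\hat g-g_N=\frac{2\bar N}m(\Gamma-f_\Lambda)+\frac{2(\bar N-\bar\Lambda)}mf_\Lambda+(u-g_N).$$
The right-hand side of (4.3) is then bounded by a constant times
$$\mathbb E^*\Big\{r_n\Big(\frac{\bar\Lambda^2}{m^2}+\frac{\bar\Lambda}m+\|u\|_\alpha^2\Big)+\frac{T\bar\Lambda}{m^2}+\|u-g_N\|^2\Big\}.$$

By Lemma 2.2 and (4.2), $\sum_\nu\mathbb E^*(\Lambda_\nu-N_\nu)^2\lesssim mT\ln m$. Since $\sum_\nu k(\nu+a)=1$, Jensen's inequality gives $\|\sum_\nu c_\nu k_h(\cdot-\nu h)\|^2\le h^{-1}\sum_\nu c_\nu^2$ for real $c_\nu$. Together with (2.2), these bounds yield
$$\mathbb E^*\|u-g_N\|^2\lesssim\frac{T^2\ln m}m\lesssim T^{-2\alpha},\qquad \mathbb E^*\|u\|_\alpha^2\lesssim1+\|g_N\|_\alpha^2,$$
$$\mathbb E^*\bar\Lambda^2\lesssim m^2+|J|\,mT\ln m\lesssim m^2 .$$
So (4.3) is $\lesssim\bar r(1+\|g_N\|_\alpha^2)$. Taking expectations and using (4.1) completes the proof. □

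**Lemma 4.2.** *Let $\mathcal E:=\{\sum_{j\le m}\varepsilon_j^2\le m^{1+\delta}\}$. For every $x\in\mathbb R^m$,*
$$\mathbb E\Big(\mathbf 1_{\mathcal E}\int_{|t|\le T}|\hat\varphi(t;x+\varepsilon)-\varphi_x(t)|^2dt\Big)\lesssim\bar r\,(1+S_{5T}(x)).$$

*Proof.* Fix $B\in[B_0,2B_0]$. We first consider an ideal version of Step 2. Let the $\kappa_j^*$ be independent of each other and of $\varepsilon$, with $\mathbb P(\kappa_j^*=\kappa)=k(\kappa+x_j/B)$. Put $x^*:=x+B\kappa^*$. By (2.1),
$$\Phi_B(t):=\mathbb E\varphi_{x^*}(t)=\sum_l\varphi_k(Bt-2\pi l)\,\varphi_x(t_l),$$
and the summands have disjoint supports. Also $\mathbb E|\varphi_{x^*}(t)-\Phi_B(t)|^2\le1/m$. Hence
$$\mathbb ES_{4T}(x^*)\lesssim1+\Sigma_B,\qquad\Sigma_B:=\frac1B\sum_{|t_l|\le5T}|\varphi_x(t_l)|^2(1+t_l^2)^\alpha .$$

Since $A/B\ge m^{b'-b}/2$ and $k$ decays rapidly, $\mathbb P(x^*\notin[-A,A]^m)\lesssim1/m$, uniformly in $x$. Define
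$$\ell_B(z):=\int_{|t|\le2T}|\Psi(t;z)-\Phi_B(t)|^2dt\le16T .$$
Lemma 4.1, applied conditionally on $x^*$, gives
$$\mathbb E\,\ell_B(x^*+\varepsilon)\lesssim\bar r(1+\Sigma_B).\tag{4.4}$$

The actual Step 2 produces $y^B=x+B\kappa+\varepsilon$. Given $\varepsilon$, let $P$ and $P^*$ be the laws of $\kappa$ and $\kappa^*$. Then $\xi:=\ln(dP/dP^*)$ is a sum of terms that are independent under $P^*$. The $j$th term is bounded in modulus by $|\varepsilon_j|/B$, and by Jensen's inequality it has nonpositive mean under $P^*$.

On $\mathcal E$ we have $\sum_j\varepsilon_j^2/B^2\le m^{-\delta}$. Hoeffding's lemma with $\lambda=m^\delta$ therefore gives
$$P(\xi>1)\le e^{1-\lambda}\,\mathbb E_{P^*}e^{\lambda\xi}\le\exp(1-m^\delta/2).$$
On $\{\xi\le1\}$ we have $dP\le e\,dP^*$. So (4.4) implies
$$\mathbb E\big(\mathbf 1_{\mathcal E}\,\ell_B(y^B)\big)\lesssim\bar r(1+\Sigma_B).\tag{4.5}$$

The functions $\varphi_k(B\,\cdot-2\pi l)$ are orthogonal, with squared norm $\|\varphi_k\|^2/B$. Bessel's inequality gives
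$$\frac1B\sum_{|t_l|\le T}|\theta_l(B)-\varphi_x(t_l)|^2\lesssim\ell_B(y^B).\tag{4.6}$$

For any measurable $F\ge0$, the substitution $t=2\pi l/B$ gives
$$\int_{B_0}^{2B_0}\frac{2\pi}B\sum_{l\ne0}F(B,l)\,\frac{dB}B=\int_{\mathbb R}\sum_{l\in\mathcal I(t)}\frac{F(2\pi l/t,l)}{|l|}\,dt.\tag{4.7}$$
We use this identity twice. First, since $H\le2$, it gives
$$\int_{B_0}^{2B_0}\Sigma_B\,\frac{dB}B\lesssim1+S_{5T}(x).$$
Second, by Jensen's inequality, the bound $H\ge1/4$ and (4.6), it gives
$$\int_{|t|\le T}|\hat\varphi(t;x+\varepsilon)-\varphi_x(t)|^2dt\lesssim\frac1{B_0}+\int_{B_0}^{2B_0}\ell_B(y^B)\,\frac{dB}B .$$
The lemma follows from (4.5) and (2.2). □

**Proof of Proposition 3.1.** Let $x^{(l)}$ be the vector of latent variables in block $l$. Let $\hat f_l$ be the estimator computed from this block, and let $\mathcal E_l$ be the event of Lemma 4.2 for its noise variables. After the permutation, the noise variables are still i.i.d. and independent of the latent ones.

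Given $X_1,\dots,X_n$, the quantity $\varphi_{x^{(l)}}(t)$ is the mean of a sample drawn without replacement, so its conditional variance is at most $1/m$. Hence
$$\int_{|t|\le5T}\mathbb E|\varphi_{x^{(l)}}-\varphi_{f_X}|^2dt\le\Delta+\frac{10T}m,\qquad\mathbb ES_{5T}(x^{(l)})\lesssim1+T^{2\alpha}\Delta .$$
Also $\int_{|t|>T}|\varphi_{f_X}|^2\le LT^{-2\alpha}$. By Lemma 4.2 and Parseval's identity,
$$\mathbb E\big(\mathbf 1_{\mathcal E_l}\|\hat f_l-f_X\|^2\big)\lesssim\bar r(1+T^{2\alpha}\Delta).$$

If more than half of the events $\mathcal E_l$ occur, then
$$\|\hat f_{n,T}-f_X\|^2\le9\sum_{l=1}^K\mathbf 1_{\mathcal E_l}\|\hat f_l-f_X\|^2 .$$
The $\mathcal E_l$ are independent, and $\mathbb P(\mathcal E_l^c)\le\sigma^2m^{-\delta}$. So at least half of them fail with probability at most $2^K(\sigma^2m^{-\delta})^{K/2}\lesssim1/m$. On that event the loss is $\lesssim T$. Since $T/m+1/n\lesssim T^{-2\alpha}$, the proposition follows. □

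The lower bounds use the following form of Assouad's lemma (see [20, Section 2.7]).

**Lemma 4.3.** *Consider models indexed by $\omega\in\{0,1\}^T$, with target densities $f+\sum_\nu\omega_\nu g_\nu$. Suppose that the $g_\nu$ have disjoint supports. Suppose also that the laws of the data are at total variation distance at most $1-c$ whenever two indices differ in exactly one coordinate. Then the minimax MISE is at least $(c/8)\sum_\nu\|g_\nu\|^2$.*

**Proof of Theorem 3.3.** *Upper bound.* For associated variables and bounded smooth real functions $g_1,g_2$, Hoeffding's formula gives
$$|\operatorname{Cov}(g_1(X_1),g_2(X_j))|\le\|g_1'\|_\infty\|g_2'\|_\infty\operatorname{Cov}(X_1,X_j)$$
(see Birkel [3] and [19, Lemma 5.1]). Applying this to sines and cosines, we obtain
$$\mathbb E\Big|\frac1n\sum_je^{itX_j}-\varphi_{f_X}(t)\Big|^2\le\frac1n+4t^2v .$$
For $T=v^{-1/(2\alpha+3)}$ this gives $\Delta\lesssim T/n+vT^3\lesssim T^{-2\alpha}$. Proposition 3.1 yields the upper bound.

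*Lower bound.* Independent sequences are admissible, so $R_n$ is a lower bound. It remains to obtain the term $v^{2\alpha/(2\alpha+3)}$.

Let $T:=\lceil v^{-1/(2\alpha+3)}\rceil$. By dilation, choose a smooth compactly supported density $f_0$ with $\|f_0\|_\alpha^2\le L/4$ that equals a constant $c_0>0$ on $[0,1]$. Fix a nonzero smooth $\psi\ge0$ supported in $(0,1)$. For $\theta\in[0,1]^T$, put
$$f_\theta:=f_0-\sum_{\nu=0}^{T-1}\theta_\nu\psi_\nu,\qquad\psi_\nu(x):=aT^{-\alpha}\psi'(Tx-\nu).\tag{4.8}$$

The $p$th derivative of the sum has squared norm $\lesssim a^2T^{2p-2\alpha}$, for $p=0$ and for $p=\lceil\alpha\rceil$. Also $(1+t^2)^\alpha\lesssim T^{2\alpha}(1+(t/T)^{2\lceil\alpha\rceil})$. So for a small constant $a>0$, every $f_\theta$ belongs to $\mathcal F$ and is at least $c_0/2$ on $[0,1]$.

The distribution function $F_\theta$ of $f_\theta$ is nonincreasing in each $\theta_\nu$. The mean of $f_\theta$ is a constant plus $aT^{-\alpha-2}(\int\psi)\sum_\nu\theta_\nu$.

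For $\omega\in\{0,1\}^T$, let $\zeta_{\nu,j}$ be independent Bernoulli variables. Their success probability is $1$ if $\omega_\nu=1$, and $2^{-1/n}$ if $\omega_\nu=0$. Let the $U_j$ be further independent uniform variables on $(0,1)$. Define
$$\theta_\nu(j):=\zeta_{\nu,j}\zeta_{\nu,j+1}\cdots\zeta_{\nu,j+n-1},\qquad X_j:=F_{\theta(j)}^{-1}(U_j).$$
This sequence is strictly stationary. It is associated, because its terms are nondecreasing functions of independent variables [7]. Its marginal density is $f_\theta$ with $\theta_\nu=(1+\omega_\nu)/2$.

For $j>n$, the variables $X_1$ and $X_j$ are independent. For $2\le j\le n$,
$$\operatorname{Cov}(X_1,X_j)=a^2T^{-2\alpha-4}\Big(\int\psi\Big)^2\sum_\nu\operatorname{Cov}(\theta_\nu(1),\theta_\nu(j))\lesssim a^2v .$$
Thus $\sum_{j\ge2}\operatorname{Cov}(X_1,X_j)\le nv$ if $a$ is small.

Suppose that $\omega$ and $\omega'$ differ only at $\nu$. Couple the two models by sharing all variables except the $\zeta_{\nu,j}$. The two samples coincide when $\zeta_{\nu,1}=\dots=\zeta_{\nu,2n-1}=1$ in the model with $\omega_\nu=0$. This event has probability at least $1/4$. Since $\|\psi_\nu\|^2\asymp T^{-2\alpha-1}$, Lemma 4.3 gives a lower bound of order $T^{-2\alpha}\asymp v^{2\alpha/(2\alpha+3)}$. □

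**Proof of Corollary 3.4.** Apply the upper bound of Theorem 3.3 with $v=\max\{V,1\}/n$, and the lower bound with $v=V/n$. This proves the first assertion.

(a) It suffices to show that $R_n\gtrsim n^{-2\alpha/(2\alpha+3)}$. Use i.i.d. data from (4.8), with $\theta\in\{0,1\}^T$, $T=\lceil n^{1/(2\alpha+3)}\rceil$, and $f_0=c_0$ on $[-2M,2M+1]$.

The function $\psi_\nu*f_\varepsilon$ is the convolution of $aT^{-\alpha-1}\psi(T\cdot-\nu)$ with the finite signed measure $df_\varepsilon$. Its squared norm is therefore $\lesssim T^{-2\alpha-3}\le1/n$. It is supported in $[-M,M+1]$, where $f_\theta*f_\varepsilon\ge c_0/2$.

So adjacent hypotheses have $\chi^2$-divergence $\lesssim1/n$ per observation. The total variation distance between the two laws of the sample is then bounded away from $1$, and Lemma 4.3 applies.

(b) For i.i.d. data, estimate $\varphi_{f_X}$ by $\varphi_Y/\varphi_\varepsilon$ on $[-T,T]$ and by $0$ elsewhere, where $Y=(Y_1,\dots,Y_n)$. The MISE is $\lesssim T^{-2\alpha}+T^{2\beta+1}/n$. Taking $T=n^{1/(2\alpha+3)}$ gives $R_n\lesssim n^{-2\alpha/(2\alpha+3)}$. □

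For Theorem 3.5(a) we use the following minimum modulus theorem. It is also the tool in [19, Lemma 5.2]. There it is applied on one large disc, whereas we apply it on many smaller ones.

**Lemma 4.4** (Levin [15, Section 11.3, Theorem 4]). *Let $F$ be entire with $|F(0)|=1$, and let $y>0$ and $0<\eta<1$. Then*
$$\ln|F(z)|\ge-\ln(15e^3/\eta)\,\ln\max_{|w|=2ey}|F(w)|$$
*for $|z|\le y$, outside a family of discs whose radii sum to at most $\eta y$.*

**Proof of Theorem 3.5(a).** Let $\Omega:=-\ln|\varphi_\varepsilon|\ge0$ on $\mathbb R$. The function $e^{iMz}\varphi_\varepsilon(z)$ is entire, not identically zero, and bounded in the upper half-plane. Hence its logarithmic integral converges: $\int\Omega(t)(1+t^2)^{-1}dt<\infty$ (see [15]).

Put $W(T):=1+\int_{|t|\le2T}\Omega(t)\,dt$. Then
$$\int_1^\infty W(T)\,T^{-3}dT<\infty.\tag{4.9}$$
Since $W$ is increasing, $W(T)=o(T^2)$.

For large $T$, put $y:=\sqrt{W(T)}\in[1,T]$. Cover $[-T,T]$ by at most $3T/y$ intervals of length $y$ contained in $[-2T,2T]$. Each of them contains a point $t_0$ with $\Omega(t_0)\le W(T)/y=y$.

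The function $F(z):=\varphi_\varepsilon(t_0+z)/\varphi_\varepsilon(t_0)$ satisfies $\ln|F(z)|\le(2eM+1)y$ on $|z|=2ey$. Apply Lemma 4.4 with $\eta=T^{-2\alpha-1}$ on each interval. We obtain a constant $C_0$ such that
$$\operatorname{meas}\big\{|t|\le T:\Omega(t)>C_0\sqrt{W(T)}\,\ln T\big\}\le6T^{-2\alpha}.\tag{4.10}$$

For $x\ge x_0$, with $x_0$ large, define
$$T(x):=\sup\big\{T\in[1,x^2]:8C_0\sqrt{W(T)}\le x\big\}.$$
This function is nondecreasing and tends to infinity. For $T=T(x_n)$ we have $\ln T\le2\ln\ln n$, so $C_0\sqrt{W(T)}\ln T\le\frac14\ln n$.

Estimate $\varphi_{f_X}$ by $\varphi_Y/\varphi_\varepsilon$ on $\{|t|\le T:|\varphi_\varepsilon(t)|\ge n^{-1/4}\}$, and by $0$ elsewhere. By (4.10),
$$2\pi R_n\le(6+L)T^{-2\alpha}+2Tn^{-1/2}\lesssim T(x_n)^{-2\alpha}.$$

If $T>T(x)$, then $x^2<T$ or $x^2<64C_0^2W(T)$. By Fubini's theorem and (4.9),
$$\int_{x_0}^\infty\frac{x\,dx}{T(x)^2}=2\int_{x_0}^\infty x\int_{T(x)}^\infty\frac{dT}{T^3}\,dx\lesssim\int_1^\infty\frac{T+W(T)}{T^3}\,dT<\infty .$$
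So we may take $\rho(x):=C/T(\max\{x,x_0\})$ with a suitable constant $C$.

By monotonicity, $x^2\rho(x)^2\lesssim\int_{x/2}^xu\rho(u)^2du\to0$, which gives $R_n=o(x_n^{-2\alpha})$. If the lower limit in the theorem were positive, then monotonicity and $x_{n+1}/x_n\to1$ would give $\rho(x)\gtrsim1/(x\sqrt{\ln x})$ for large $x$. This contradicts the convergence of the integral. □

For part (b) we construct a noise density whose characteristic function has zeros of high order. The construction uses an estimate for weighted polynomials, in the spirit of Lubinsky and Saff [16]. The threshold $1/2$ reflects a square-summability condition of the kind found in Beurling–Malliavin theory [2]. No result of those two papers is needed.

**Lemma 4.5.** *Let $\beta'>1/2$. There is a continuous function $w$, positive on $(-1,1)$ and zero elsewhere, such that*
$$|\varphi_{pw}(t)|\le e^{-\sqrt{|t|}}\,\|pw\|_\infty$$
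*for all large $|t|$ and all complex polynomials $p$ of degree $D\le|t|(\ln|t|)^{-\beta'}$.*

*Proof.* Choose $\theta>0$ with $1+1/\theta<2\beta'$. Let $Q(z):=\exp((1-z^2)^{-\theta})$ for $|z|<1$, and let $w:=e^{-Q}$ on $(-1,1)$. We may assume that $t>0$ and $\|pw\|_\infty=1$.

Put $\eta:=(\ln t)^{-1-1/\theta}$ and $q:=t\eta/\ln\ln t$, and define $a\in(0,1)$ by $Q(a)=q$. As $t\to\infty$, we have
$$D\sqrt\eta=o(q),\qquad\eta=o(1-a),\qquad(\ln Q)'\sim2\theta/\eta\ \text{ uniformly on }[a,a+4\eta].$$
Hence $Q'(a)\ge\theta q/\eta$ and $Q(a+4\eta)\lesssim q$. The Taylor coefficients of $Q$ are nonnegative. Cauchy's estimates therefore give $|Q'|\lesssim q/\eta$ and $|Q''|\lesssim q/\eta^2$ on $|z|\le a+3\eta$.

Since $|p|\le e^q$ on $[-a,a]$, Bernstein's growth bound for polynomials gives, for real $|x|\ge a$,
$$\ln|p(x)|\le q+D\operatorname{arcosh}(|x|/a)\le q+CD\sqrt{|x|-a}.\tag{4.11}$$
By convexity, $Q(x)\ge q+\theta q(|x|-a)/\eta$ for $a\le|x|<1$. Together with (4.11), this gives
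$$\ln|p(x)|\le Q(x)-\theta q/2\quad\text{for }a+\eta\le|x|<1.\tag{4.12}$$

Now let $|x|\le a+2\eta$. By Taylor's formula and (4.11),
$$\ln|p(x+s)|\le\begin{cases}Q(x)+Q'(x)s+Cqs^2/\eta^2,&|s|\le\eta,\\ Q(x)+Cq\sqrt{|s|/\eta},&|s|>\eta.\end{cases}$$
Insert these bounds into the Poisson inequality
$$\ln|p(x+iy)|\le\frac y\pi\int\frac{\ln|p(x+s)|}{s^2+y^2}\,ds .$$
The odd term integrates to zero, and we get $\ln|p(x+iy)|\le Q(x)+Cqy/\eta$ for $0<y\le\eta$. If $|x|=a+2\eta$, then (4.12) improves this bound by $\theta q/4$, because the Poisson kernel gives mass at least $1/2$ to $[-\eta,\eta]$.

We also have $\operatorname{Re}Q(x+iy)\ge Q(x)-Cqy/\eta$, and $q/\eta=o(t)$. Consider the rectangle $|x|\le a+2\eta$, $0\le y\le\eta$. The function $|p(z)e^{-Q(z)}e^{itz}|$ is at most $e^{-t\eta/2}$ on its top side and at most $e^{-\theta q/4}$ on its vertical sides.

In the integral defining $\varphi_{pw}(t)$, replace the bottom side of the rectangle by the other three sides, and use (4.12) on the rest of $(-1,1)$. This gives $|\varphi_{pw}(t)|\lesssim e^{-cq}$ for some $c>0$. Since $q/\sqrt t\to\infty$, the lemma follows. □

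**Proof of Theorem 3.5(b).** Put $\beta:=1-\gamma>1/2$, choose $\beta'\in(1/2,\beta)$, and take $w$ from Lemma 4.5. Let
$$\mathcal T:=\{\pm2^j:j\ge j_0\},\qquad D_\tau:=\lfloor|\tau|(\ln|\tau|)^{-\beta}\rfloor .$$
Choose $j_0$ so large that Lemma 4.5 applies to the degree $D_\tau$ whenever $|t|\ge|\tau|/4$, and that $\sum_{\tau\in\mathcal T}|\tau|e^{-\sqrt{|\tau|}/2}\le1/3$.

*Construction of the noise.* Consider a finite sum $P(x)=\sum_{\tau\in\mathcal T}p_\tau(x)e^{i\tau x}$ with $\deg p_\tau\le D_\tau$. Put $b_\tau:=\sup_{|t|\le|\tau|/4}|\varphi_{p_\tau w}(t)|$. For large $j_0$, Fourier inversion and Lemma 4.5 give $\|p_\tau w\|_\infty\le|\tau|b_\tau$.

For $|t|\le|\tau|/4$, we have
$$\varphi_{Pw}(t-\tau)=\varphi_{p_\tau w}(t)+\sum_{\tau'\ne\tau}\varphi_{p_{\tau'}w}(t-\tau+\tau'),$$
and $|t-\tau+\tau'|\ge|\tau'|/4$ in each term of the last sum. Lemma 4.5 therefore gives $b_\tau\le\|Pw\|_1+\frac13\max_{\tau'}b_{\tau'}$. Consequently,
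$$\Big|\int Pw\Big|=\Big|\sum_\tau\varphi_{p_\tau w}(\tau)\Big|\le\frac13\max_\tau b_\tau\le\frac12\|Pw\|_1 .$$

By the Hahn–Banach theorem, there is a measurable $u$ with $|u|\le1/2$ such that $\int Pw(1-u)=0$ for all such $P$. The set of these $P$ is closed under complex conjugation, so we may replace $u$ by its real part.

Let $f_\varepsilon$ be the probability density proportional to $w(1-u)$. It vanishes outside $[-1,1]$. At each $\tau\in\mathcal T$, the derivatives of $\varphi_\varepsilon$ of orders $0,\dots,D_\tau$ are zero.

*The lower bound.* Let $\tau$ be the least power of $2$ exceeding $4\ln n/(\ln\ln n)^\gamma$. Then $D_\tau\ge(4+o(1))x_n$, so $D_\tau!\ge n^3$ for large $n$. All derivatives of $\varphi_\varepsilon$ are bounded by $1$ on $\mathbb R$. By Taylor's formula, $|\varphi_\varepsilon|$ and $|\varphi_\varepsilon'|$ are at most $n^{-3}$ within distance $1$ of $\pm\tau$.

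Put $\ell:=C\tau^{2\alpha}$ and
$$f_\pm(x):=k_\ell(x)(1\pm\cos\tau x).$$
These are densities, because $\varphi_k(\ell\tau)=0$. They satisfy $\|f_\pm\|_\alpha^2\lesssim\tau^{2\alpha}/\ell$, so they belong to $\mathcal F$ if $C$ is large. Moreover, $\|f_+-f_-\|^2\asymp1/\ell$.

The Fourier transform of $g:=(f_+-f_-)*f_\varepsilon$ is supported within distance $2/\ell$ of $\pm\tau$. Hence
$$\|g\|_1\lesssim\|\varphi_g\|+\|\varphi_g'\|\lesssim\ell n^{-3}=o(1/n).$$
The total variation distance between the two laws of the sample thus tends to $0$. Lemma 4.3 with a single coordinate gives
$$R_n\gtrsim\frac1\ell\asymp\Big(\frac{\ln n}{(\ln\ln n)^\gamma}\Big)^{-2\alpha}.\qquad\square$$
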